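\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\hphi}{\widehat{\varphi}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\hG}{\widehat{\Gamma}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\newtheorem{Theorem}{Theorem}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\bf A short proof of asymptotic normality in nonparametric instrumental regression with right censored durations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the asymptotic normality theorem of Beyhum, Florens and Van Keilegom for the effect of an endogenous discrete treatment on a censored duration. One identity yields both the rate of convergence and the limit law. No preliminary rate is derived, no random matrix is inverted, and two of the original conditions are dropped. The proof also accounts for the constraints on the estimator, which the original first-order condition leaves out. They have no effect on the limit in $L^2$. For the supremum norm, we find the exact condition under which they have none.
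\end{abstract}

\section{Introduction}

The purpose of this paper is to simplify the large sample theory of \citet{BFV}, henceforth BFV. These authors study a censored duration $T=\varphi(Z,U)$, where the treatment $Z$ depends on the error $U$ and a discrete instrument is available. They estimate $\varphi$ by minimum distance. The result that we take as their main one, Theorem 4.2, states that $\sqrt n(\hphi-\varphi)$ converges to a Gaussian process with a sandwich variance. All numbering refers to their preprint of November 2020.

The proof in BFV has three stages. They establish consistency. They upgrade it to a rate $o_P(n^{-1/4})$, using a local error bound and a rate for the first step estimator. Finally, they expand the first-order condition and invert a random matrix, in the manner of \citet{NM}.

We keep the first stage and replace the other two by one identity, \eqref{key} below. It describes the point reached by a Newton step from $\hphi$, taken with a \emph{nonrandom} matrix. If the gradient of the criterion vanishes at $\hphi$, as BFV take for granted, the step has length zero and the theorem follows at once. The error bound and the first step rate are never used. In fact the gradient need not vanish, because $\hphi$ is confined to a box and $\varphi$ typically starts at a corner of that box. The identity remains valid in this case, and one further inequality controls the length of the step.

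The ingredients have a history. A Newton step from a constrained estimator is used by \citet{Ketz} and \citet{FR}, which are the works closest to our argument. They consider a finite dimensional parameter, use the sample Hessian, and start from an estimator already known to be $\sqrt n$-consistent. Here the parameter is a function and the rate is a consequence of the step. The view of constrained estimators as projections is developed in \citet{Geyer} and \citet{Andrews}. Absorbing a remainder of order $o_P(\|\hphi-\varphi\|)$ is a standard device, found for instance in \citet{PP}.

Other routes to asymptotic normality rely on conditions that BFV do not impose in their theorem. \citet{PP} require stochastic equicontinuity. The delta method of \citet{CFM} requires a limit theorem for the whole estimating function, and not only for its value at $\varphi$. Among later papers on censored durations, \citet{BFV2} refer to BFV for the proofs, while \citet{BTV} treat an interior, finite dimensional parameter at one quantile.

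Section 2 recalls the model. Section 3 states the assumptions and the results, and Section 4 concludes. The proofs are in Appendix A. They use no result of BFV.

\section{The model}

Let $T=\varphi(Z,U)$, where $Z\in\{z_1,\dots,z_L\}$ and $U$ is unit exponential. Each function $\varphi_\ell=\varphi(z_\ell,\cdot)$ is nonnegative, strictly increasing and differentiable, and we write $\varphi=(\varphi_\ell)_{\ell=1}^L$. The instrument $W\in\{w_1,\dots,w_K\}$ is independent of $U$. The function $S(t,z|w)=\PP(T\ge t,Z=z|W=w)$ is differentiable in $t$. For a candidate pair $(\theta,\widetilde S)$, define
$$A(\theta,\widetilde S)(u)=\Big(\sum_{\ell=1}^L\widetilde S(\theta_\ell(u),z_\ell|w_k)-e^{-u}\Big)_{k=1}^K .$$
Its derivative in $\theta$ is the $K\times L$ matrix $\Gamma(\theta,\widetilde S)(u)$ with entries $\partial_t\widetilde S(\theta_\ell(u),z_\ell|w_k)$. When $Z=z_\ell$, the inequalities $T\ge\varphi_\ell(u)$ and $U\ge u$ are equivalent. Summing over $\ell$ gives
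\begin{equation}\label{system}
A(\varphi,S)=0 .
\end{equation}
Censoring affects only the construction of an estimator $\hS$ of $S$. As in Theorem 4.2 of BFV, we allow any $\hS$ that meets the conditions below.

\section{Estimation}

\subsection{Estimation procedure}

Fix finite $\bar U>0$ and $\bar T\ge\max_\ell\varphi_\ell(\bar U)$. Let $\mathcal F$ be the set of measurable maps from $[0,\bar U]$ to $[0,\bar T]^L$. Given symmetric positive definite matrices $V(u)$, the estimator is
\begin{equation}\label{prog}
\hphi\in\argmin_{\theta\in\mathcal F}\int_0^{\bar U}A(\theta,\hS)(u)^\top V(u)A(\theta,\hS)(u)\,du ,
\end{equation}
where $\hS$ is continuous in $t$. For almost every $u$, the vector $\hphi(u)$ minimizes the integrand over $[0,\bar T]^L$. Otherwise, some point of a countable dense subset of the box would do better on a set of positive measure. For statements in the supremum norm we take $\hphi(u)$ to be a minimizer at every $u$, which is how BFV compute it in their Section 4.6.

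We write $|\cdot|$ for the Euclidean norm. The symbol $\|\cdot\|$ stands for either the $L^2$ norm or the supremum norm on $[0,\bar U]$, and we treat the two cases together. The symbols $O_P$ and $o_P$ and weak convergence $\rightsquigarrow$ refer to the chosen norm. Weak limits are tight, and probabilities are outer probabilities where needed. Matrix valued functions act as multiplication operators, so their bounds and limits are uniform in $u$.

\subsection{Consistency}

Let $\Delta_n=\max_{z,w}\sup_{t\in[0,\bar T]}|\hS(t,z|w)-S(t,z|w)|$. The assumptions carry the same labels as in BFV.
\begin{itemize}
\item[\textbf{(V)}] The eigenvalues of $V(u)$ lie in a fixed compact subset of $(0,\infty)$.
\item[\textbf{(C)}]
\begin{itemize}
\item[(i)] For each $\nu>0$, $\inf\{\|A(\theta,S)\|:\theta\in\mathcal F,\ \|\theta-\varphi\|\ge\nu\}>0$;
\item[(ii)] For some $c$, $\|\theta-\varphi\|\le c\|A(\theta,S)\|$ on a neighborhood of $\varphi$ in $\mathcal F$;
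\item[(iii)] $\Delta_n=O_P(r_n)$ for a sequence $r_n\to0$.
\end{itemize}
\end{itemize}

This wording corrects three slips in the preprint. There, the two quantifiers in (C)(i) are interchanged, and $t$ ranges over $[0,\bar U]$ in the supremum defining $\Delta_n$. In both cases we state what their proof uses. Moreover, (C) is printed with the supremum norm for $\theta-\varphi$ and the $L^2$ norm for $A(\theta,S)$. No model satisfies that version, as one sees by altering $\varphi$ at a single point. We therefore use the same norm on both sides and cover both choices.

\begin{Theorem}\label{cons}
Under (V), (C)(i) and (C)(iii), $\|\hphi-\varphi\|=o_P(1)$. If (C)(ii) also holds, then $\|\hphi-\varphi\|=O_P(\Delta_n)=O_P(r_n)$.
\end{Theorem}

The second statement is Theorem 4.1 of BFV, and our proof is a condensed form of theirs. Only the first statement enters the proof of the next theorem.

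\subsection{Asymptotic normality}

Put $\Sigma=\Gamma(\varphi,S)$, $\hG=\Gamma(\hphi,\hS)$ and $H=\Sigma^\top V\Sigma$. The last assumption of BFV is the following.
\begin{itemize}
\item[\textbf{(N)}]
\begin{itemize}
\item[(i)] $\sqrt nA(\varphi,\hS)\rightsquigarrow\mathbb A$, a centered Gaussian process with variance operator $\Omega$;
\item[(ii)] $\hS$ is differentiable in $t$, the operators $\Sigma$ and $H^{-1}$ exist and are bounded, and both $\Gamma(\varphi,\hS)$ and $\hG$ tend to $\Sigma$ in probability;
\item[(iii)] $A(\hphi,\hS)-A(\varphi,\hS)-\Gamma(\varphi,\hS)(\hphi-\varphi)=O_P(\|\hphi-\varphi\|^2)$;
\item[(iv)] $\Delta_n=o_P(n^{-1/4})$.
\end{itemize}
\end{itemize}

Let $M=H^{-1}\Sigma^\top V$ and $\G=-M\mathbb A$. The process $\G$ is centered Gaussian with variance operator
$$M\Omega M^\top=[\Sigma^\top V\Sigma]^{-1}\Sigma^\top V\Omega V\Sigma[\Sigma^\top V\Sigma]^{-1}.$$

\begin{Theorem}\label{main}
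Assume (V), (C)(i), (C)(iii) and (N)(i)--(iii).
\begin{itemize}
\item[(a)] In the case of the $L^2$ norm,
\begin{equation}\label{linear}
\sqrt n(\hphi-\varphi)=-M\sqrt nA(\varphi,\hS)+o_P(1)\rightsquigarrow\G .
\end{equation}
\item[(b)] In the case of the supremum norm, \eqref{linear} holds on every compact subinterval of $(0,\bar U)$. It holds on $[0,\bar U]$ if and only if the following condition is met:
\begin{itemize}
\item[\textbf{(E)}] Whenever $v\in\{0,\bar U\}$ and $\varphi_\ell(v)\in\{0,\bar T\}$, almost every path of $\G_\ell$ is continuous at $v$ and vanishes there.
\end{itemize}
\end{itemize}
\end{Theorem}

This is Theorem 4.2 of BFV without (C)(ii) and (N)(iv). BFV do not name the space in which convergence takes place, and the theorem settles both possibilities. Condition (E) is void if $\varphi$ stays inside the open box. It also holds if $\bar T>\max_\ell\varphi_\ell(\bar U)$ and $\mathbb A$ has continuous paths starting at zero.

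Condition (E) does not follow from the other assumptions. Take $K=L=1$, $T=U$ and $\bar T=\bar U=1$, with no censoring. Let $\hS(t)=e^{-t/\mu_n}$, where $\mu_n$ is the sample mean of $T$. All of (V), (C) and (N) hold with $V=1$, and $\hphi(u)=\min(\mu_nu,1)$. Yet $\sqrt n(\hphi(1)-1)$ converges to $\min(\xi,0)$, where $\xi$ is standard normal. In this example the gradient of the criterion is nonzero on the whole interval $(1/\mu_n,1]$ whenever $\mu_n>1$. The constraints therefore need attention in part (a) as well.

One may also keep the printed norms in (N), that is $L^2$ for $A$ and the supremum norm for $\hphi-\varphi$, and read (C) in the supremum norm. The full list of assumptions then gives (a) again. Indeed, Theorem \ref{cons} and (N)(iv) make the remainder in (N)(iii) $o_P(n^{-1/2})$, so that \eqref{key} below is unchanged.

\subsection{Inference with bootstrap}

Let $(\hS_b,\hphi_b)$ be computed from a resample. Suppose that it also satisfies the conditions for \eqref{linear}, under the joint law of the sample and the resample and with its own limit in (N)(i). Since $M$ is nonrandom, subtracting the two expansions gives
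$$\sqrt n(\hphi_b-\hphi)=-M\sqrt n\big\{A(\varphi,\hS_b)-A(\varphi,\hS)\big\}+o_P(1).$$
By Markov's inequality, the remainder is also negligible conditionally on the sample, in probability. Hence a bootstrap that is consistent for $\sqrt nA(\varphi,\hS)$ is consistent for $\sqrt n(\hphi-\varphi)$. This subtraction takes the place of the second expansion of the first-order condition in Lemma B.10 of BFV.

\section{Conclusion and future research}

Once the estimator is known to be consistent, its rate and its limit law follow from one identity. The constraints can affect the limit only in the supremum norm, at an endpoint where $\varphi$ touches the box. We have not revisited the identification results of BFV, nor their verification of (N) for a smoothed Kaplan--Meier estimator.

The argument relies on the boundedness of $H^{-1}$. This fails for a continuous treatment, where the problem is ill-posed. It would be interesting to know whether a regularized Newton step gives an equally short proof there.

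\appendix

\section{Appendix A: Proofs of the results of Section 3}

We use three textbook consequences of $X_n\rightsquigarrow X$ \citep[Chapter 18]{VdV}: $X_n+o_P(1)\rightsquigarrow X$; $f(X_n)\rightsquigarrow f(X)$ for continuous $f$; and $\limsup_n\PP(X_n\in F)\le\PP(X\in F)$ for closed $F$. The sign $\lesssim$ hides a constant that depends neither on the sample nor on $u$. Write
$$h=\hphi-\varphi,\qquad a=A(\varphi,\hS),\qquad \widehat a=A(\hphi,\hS).$$
Since $\varphi(u)$ competes with $\hphi(u)$ in the minimization, (V) gives $\|\widehat a\|\lesssim\|a\|$.

\bigskip
\noindent{\bf Proof of Theorem \ref{cons}.}
Replacing $\hS$ by $S$ changes $A$ by at most a multiple of $\Delta_n$. With \eqref{system}, this yields
$$\|A(\hphi,S)\|\lesssim\Delta_n+\|\widehat a\|\lesssim\Delta_n+\|a\|\lesssim\Delta_n .$$
Now (C)(i) gives the first claim, and then (C)(ii) gives the second. \hfill$\Box$

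\bigskip
\noindent{\bf Proof of Theorem \ref{main}.}
\emph{The Newton step.} Let $R=\widehat a-a-\Sigma h$. By consistency and (N)(ii)--(iii), $R=o_P(\|h\|)$. Define $x=h-H^{-1}\hG^\top V\widehat a$. Because $h=M\Sigma h=M(\widehat a-a-R)$, we have
\begin{equation}\label{key}
x+Ma=H^{-1}(\Sigma-\hG)^\top V\widehat a-MR=o_P\big(n^{-1/2}+\|h\|\big).
\end{equation}
The vector $h(u)$ lies in the box $B(u)=[0,\bar T]^L-\varphi(u)$. At a minimum, the derivative of the criterion in any feasible direction is nonnegative. As $\hG^\top V\widehat a=H(h-x)$, this reads $(y-h)^\top H(h-x)\ge0$ for all $y\in B(u)$, with the argument $u$ suppressed. Equivalently, $(h-x)^\top H(h-x)\le(y-x)^\top H(h-x)$. Since $H$ and $H^{-1}$ are bounded,
\begin{equation}\label{step}
|h(u)-x(u)|\lesssim\dist\big(x(u),B(u)\big).
\end{equation}
The box contains $0$, so $\|h\|\lesssim\|x\|\le O_P(n^{-1/2})+o_P(\|h\|)$. Thus $h=O_P(n^{-1/2})$, and \eqref{key} becomes
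\begin{equation}\label{limit}
\sqrt n\,x=-M\sqrt n\,a+o_P(1)\rightsquigarrow\G .
\end{equation}
Under the first-order condition $\hG^\top V\widehat a=0$ used by BFV, we have $x=h$, inequality \eqref{step} is not needed, and the proof ends here.

\medskip
\emph{The constraints.} In general, we must check that $\sqrt n(h-x)=o_P(1)$. Set $d_m(g)=\|\dist(g(\cdot),\sqrt mB(\cdot))\|$, which is $1$-Lipschitz in $g$ and nonincreasing in $m$. By \eqref{step}, $\sqrt n\|h-x\|\lesssim d_n(\sqrt n\,x)$. By \eqref{limit}, for every $m$ and $\epsilon>0$,
$$\limsup_n\PP\big(d_n(\sqrt n\,x)\ge\epsilon\big)\le\limsup_n\PP\big(d_m(\sqrt n\,x)\ge\epsilon\big)\le\PP\big(d_m(\G)\ge\epsilon\big).$$
So it suffices that $d_m(\G)\to0$ almost surely. Strict monotonicity of $\varphi$ makes $0$ an interior point of $B(u)$ for $0<u<\bar U$. Hence $\dist(\G(u),\sqrt mB(u))$ is eventually zero for each such $u$, and it never exceeds $|\G(u)|$. Dominated convergence proves (a).

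\medskip
\emph{The supremum norm.} On a compact subinterval of $(0,\bar U)$, the boxes $B(u)$ contain a common ball around $0$. Since $\G$ is bounded, the distance above is identically zero there for large $m$. This gives the first claim of (b).

On $[0,\bar U]$, we argue one coordinate at a time. The $\ell$-th coordinate contributes at most $|\G_\ell(u)|$ to the distance. Under (E), this is arbitrarily small near the endpoints where $\varphi_\ell\in\{0,\bar T\}$. Away from them, $\varphi_\ell$ stays in a compact subset of $(0,\bar T)$, and the contribution is zero for large $m$. So (E) is sufficient.

Conversely, suppose that $\sqrt n\,h\rightsquigarrow\G$ on $[0,\bar U]$ and that $\varphi_\ell(v)=0$. The set
$$F=\Big\{g:\ \lim_{\eta\downarrow0}\ \inf_{|u-v|\le\eta}g_\ell(u)\ge0\Big\}$$
is closed. It contains $\sqrt n\,h$, because $h_\ell\ge-\varphi_\ell$ and $\varphi_\ell$ is continuous. Therefore $\G\in F$ almost surely, and $-\G\in F$ almost surely by symmetry of the Gaussian law. This is (E) at $v$. The case $\varphi_\ell(v)=\bar T$ follows by reversing signs. \hfill$\Box$

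\end{document}
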